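\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage[numbers,sort]{natbib}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage{hyperref}

\newtheorem{proposition}{Proposition}
\newcommand{\parbold}[1]{\medskip\noindent\textbf{#1.}\ }
\newcommand{\E}{\mathbb{E}}
\newcommand{\sI}{\mathbb{I}}
\newcommand{\sR}{\mathbb{R}}
\newcommand{\gB}{\mathcal{B}}
\newcommand{\gH}{\mathcal{H}}
\newcommand{\gL}{\mathcal{L}}
\newcommand{\gN}{\mathcal{N}}
\newcommand{\gX}{\mathcal{X}}
\newcommand{\gY}{\mathcal{Y}}
\newcommand{\lowerval}{\mathrm{c}^{\downarrow}}

\title{One Inequality Certifies Single-Sample Conformal Prediction}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Conformal prediction (CP) becomes robust to adversarial perturbations when every input receives one draw of random noise. Zargarbashi, Akhondzadeh and Bojchevski showed that the coverage of this procedure, RCP1, is at least the randomized smoothing certificate evaluated at the nominal level $1-\alpha$. They derive convexity of the certificate from strong duality, show that it is monotone, and apply Jensen's inequality. We give a one-paragraph proof without these steps. The Neyman--Pearson comparison, made once at level $1-\alpha$, is an affine inequality between clean and perturbed coverage, and its expectation is the theorem. The proof covers every smoothing scheme and perturbation ball of the original result, and an adversary who sees everything except the test-time noise. For Gaussian noise it gives the closed-form guarantee without assuming any certificate.
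\end{abstract}

\section{Introduction}

Conformal prediction (CP) turns the scores of a model into sets that contain the true label with probability at least $1-\alpha$ \citep{vovk}. The guarantee rests on exchangeability, which an adversary destroys by moving the test input. Randomized smoothing repairs this, usually at the price of many forward passes per input \citep{gendler,bincp}.

\citet{rcp1} showed that one pass suffices. Their method, RCP1, adds noise once to each calibration and test input and then runs ordinary CP. Their main theorem \citep[Proposition~1]{rcp1} states that coverage under perturbations from a ball $\gB$ is at least $\lowerval[1-\alpha,\gB]$, where $\lowerval$ is the binary smoothing certificate. The difficulty is that a certificate concerns one input, whereas $1-\alpha$ bounds an average over inputs. They bridge the two by studying the whole function $\beta\mapsto\lowerval[\beta,\gB]$, so that an expectation can be moved inside it.

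We ask: \emph{does the guarantee need any information about the shape of this function?} It does not. We compare every instance with one fixed classifier, the worst one at level $1-\alpha$. The comparison is affine, so it can be averaged directly. The inequality behind it is classical \citep{np,lehmann}. Our contribution is the observation that it proves the whole theorem by itself (Table~\ref{tab:steps}).

\begin{table}[h]
\centering
\caption{Ingredients of three proofs. All use clean conformal validity and the definition of the certificate. The middle column is the shortest other proof of the general theorem that we can assemble from earlier work. It obtains convexity by mixing classifiers, as for trade-off functions \citep{gdp}.}
\label{tab:steps}
\medskip
\begin{tabular}{@{}lccc@{}}
\toprule
 & Original \citep{rcp1} & With mixing & This paper\\
\midrule
Likelihood-ratio comparison & every threshold & only to evaluate the bound & one threshold\\
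Strong duality & yes & no & no\\
Convexity of $\lowerval$ & yes & yes & no\\
Monotonicity of $\lowerval$ & yes & yes & no\\
Jensen's inequality & yes & yes & no\\
\bottomrule
\end{tabular}
\end{table}

\section{Background}

Fix $\alpha\in(0,1)$. Let $(X_i,Y_i)\in\gX\times\gY$, $i\le n+1$, be exchangeable. The first $n$ pairs are used for calibration and the last is the test point. Let $s:\gX\times\gY\to\sR$ be any conformity score. All functions are assumed measurable. A score with internal randomness is included by storing an i.i.d.\ seed in each $Y_i$.

\parbold{Randomized smoothing}
Let $E_1,\dots,E_{n+1}$ be i.i.d.\ copies of a noise variable $E$, independent of the data. As in \citep{rcp1}, we write $x+E$ for the smoothed input, although it may be any function of $x$ and $E$. Its law is $P_x$, and $P_xh:=\E[h(x+E)]$.

\parbold{Clean coverage}
Put $S_i=s(X_i+E_i,Y_i)$ and $k=\lfloor\alpha(n+1)\rfloor$. The conformal threshold $q$ is the $k$-th smallest of $S_1,\dots,S_n$, or $-\infty$ if $k=0$. On input $x$, RCP1 returns $\{y:s(x+E_{n+1},y)\ge q\}$. The usual guarantee \citep{vovk} reads
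\begin{equation}\label{eq:clean}
\Pr[S_{n+1}\ge q]\ge 1-\alpha .
\end{equation}
To recall why, call an index $i$ low if at most $k$ of the $n+1$ scores are $\le S_i$. At most $k$ indices are low, and $S_{n+1}<q$ makes $n+1$ low. The $S_i$ are exchangeable, so this has probability at most $k/(n+1)\le\alpha$.

\parbold{Threat model}
Let $W$ collect the data, the calibration noise $E_1,\dots,E_n$ and the adversary's own randomness. It is independent of $E_{n+1}$. The adversary chooses, as any function of $W$, a point $\tilde X_{n+1}$ in the set $\gB(X_{n+1})$ of admissible perturbations. In particular the attack may depend on the true label and on $q$. We write $\tilde S_{n+1}=s(\tilde X_{n+1}+E_{n+1},Y_{n+1})$.

\parbold{Certified bounds}
The theorem of \citep{rcp1} takes as given a certificate of the form
\begin{equation}\label{eq:cert}
\lowerval[b,\gB]=\inf\{P_{\tilde t}\,h:\ h\in\gH,\ P_th=b\},\qquad b\in[0,1].
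\end{equation}
Here $(t,\tilde t)$ is a \emph{canonical} pair, meaning that its bound is valid for every admissible pair:
\begin{equation}\label{eq:canonical}
P_{\tilde x}f\ge\lowerval[P_xf,\gB]\qquad\text{for all } x\in\gX,\ \tilde x\in\gB(x),\ f:\gX\to\{0,1\}.
\end{equation}
This is the hypothesis of the original theorem, and we assume nothing more about the noise or the ball. The class $\gH$ consists of all $h:\gX\to[0,1]$, as in the linear program by which \citep{rcp1} solves \eqref{eq:cert}. If $P_t$ has no atoms, one may instead take all $h:\gX\to\{0,1\}$, as in their definition, and our proof covers both choices. With atoms, fractional values are needed to make the constraint feasible for every $b$. Further related work is in Appendix~\ref{sec:related}.

\section{RCP1: Robust Coverage from One Inequality}

\parbold{High level view}
The worst classifier at level $1-\alpha$ accepts the points where the perturbed density is smallest relative to the clean one. Let $\lambda$ be the density ratio at its boundary. Accepting more clean mass adds at least $\lambda$ times as much perturbed mass, and accepting less removes at most $\lambda$ times as much. The same rate $\lambda$ applies to every instance. By \eqref{eq:clean}, the instances above level $1-\alpha$ therefore compensate for those below it.

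\begin{proposition}[{\citep[Proposition~1]{rcp1}}]\label{prop:main}
For every adversary in the threat model above,
\[
\Pr[\tilde S_{n+1}\ge q]\ \ge\ \lowerval[1-\alpha,\gB].
\]
\end{proposition}

\begin{proof}
Let $p,\tilde p$ be the densities of $P_t,P_{\tilde t}$ with respect to their sum, and let $\lambda\in[0,\infty)$ be a $(1-\alpha)$-quantile of $\tilde p/p$ under $P_t$. Let $h^\star\in\gH$ equal $1$ where $\tilde p<\lambda p$ and $0$ where $\tilde p>\lambda p$, with ties split so that $P_th^\star=1-\alpha$. Every $h\in\gH$ satisfies $(h-h^\star)(\tilde p-\lambda p)\ge0$ pointwise, which integrates to
\begin{equation}\label{eq:line}
P_{\tilde t}\,h\ \ge\ P_{\tilde t}\,h^\star+\lambda\bigl(P_th-(1-\alpha)\bigr).
\end{equation}
Given $W$, put $f(z)=\sI[s(z,Y_{n+1})\ge q]$. As $E_{n+1}$ is independent of $W$, the clean and perturbed coverage probabilities given $W$ are $\beta=P_{X_{n+1}}f$ and $\tilde\beta=P_{\tilde X_{n+1}}f$. By \eqref{eq:canonical}, and then \eqref{eq:line} for all $h$ with $P_th=\beta$,
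\begin{equation}\label{eq:instance}
\tilde\beta\ \ge\ \lowerval[\beta,\gB]\ \ge\ P_{\tilde t}\,h^\star+\lambda\bigl(\beta-(1-\alpha)\bigr).
\end{equation}
The last term has nonnegative mean by \eqref{eq:clean}. Hence $\Pr[\tilde S_{n+1}\ge q]=\E\tilde\beta\ge P_{\tilde t}\,h^\star\ge\lowerval[1-\alpha,\gB]$, where the final step holds because $h^\star$ is feasible in \eqref{eq:cert}.
\end{proof}

\parbold{Splitting the ties}
The ratio $\tilde p/p$ is finite $P_t$-almost surely, so $\lambda$ exists even when the two supports differ. Being a quantile means that $P_t(\tilde p<\lambda p)\le1-\alpha\le P_t(\tilde p\le\lambda p)$. A suitable constant value of $h^\star$ on $\{\tilde p=\lambda p\}$ thus supplies the missing mass. If $P_t$ has no atoms and $\gH$ is binary, use a subset of $\{\tilde p=\lambda p\}$ with that mass instead.

\parbold{The value of the bound}
Taking $P_th=1-\alpha$ in \eqref{eq:line} shows that $\lowerval[1-\alpha,\gB]=P_{\tilde t}\,h^\star$. So the inequality that proves the guarantee also computes it. This explains the saving in Table~\ref{tab:steps}. In the other proofs, convexity and monotonicity serve only to show that $\lowerval$ has a supporting line of nonnegative slope, which Jensen's inequality then averages. The computation of the certificate at one level already exhibits such a line.

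\parbold{Instance-wise worst case}
The right side of \eqref{eq:instance} does not involve the attack. It therefore bounds the infimum over the ball, and
\[
\E\Bigl[\ \inf_{\tilde x\in\gB(X_{n+1})}\ \Pr_{E_{n+1}}\bigl[s(\tilde x+E_{n+1},Y_{n+1})\ge q\bigr]\Bigr]\ \ge\ \lowerval[1-\alpha,\gB],
\]
with an inner expectation if the infimum is not measurable. To obtain robust coverage $1-\alpha$, calibrate as in \citep{rcp1} at any level $1-\alpha'$ with $\lowerval[1-\alpha',\gB]\ge1-\alpha$.

\parbold{A perturbation fixed in advance}
The statement in \citep{rcp1} can also be read more narrowly, with additive noise and one vector $\delta\in\gB(0)$ chosen before the data. If the certificate is applied to randomized classifiers, as it is there, this case is shorter still. Regard the whole procedure as one classifier of the noise, $g(z)=\Pr[s(X_{n+1}+z,Y_{n+1})\ge q]$. By \eqref{eq:clean}, $\gamma=(1-\alpha)/P_0g\le1$, and $P_0(\gamma g)=1-\alpha$. Hence
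\[
\Pr[\tilde S_{n+1}\ge q]=P_\delta\, g\ \ge\ P_\delta(\gamma g)\ \ge\ \lowerval[1-\alpha,\gB].
\]
This shortcut does not cover an attack that depends on the input, while Proposition~\ref{prop:main} does.

\subsection{Gaussian Smoothing without a Given Certificate}

For Gaussian noise the same comparison can be made on the joint space of data and noise. It then needs neither \eqref{eq:canonical} nor the formula of \citet{cohen}. Let $\Phi$ be the standard normal CDF.

\begin{proposition}\label{prop:gauss}
Let $\gX=\sR^d$, $E\sim\gN(0,\sigma^2I)$ and $r>0$. If $\delta=\tilde X_{n+1}-X_{n+1}$ is any function of $W$ with $\|\delta\|_2\le r$, then
\[
\Pr[\tilde S_{n+1}\ge q]\ \ge\ \Phi\bigl(\Phi^{-1}(1-\alpha)-r/\sigma\bigr).
\]
\end{proposition}

\begin{proof}
We may assume $\|\delta\|_2=r$: append a noisy coordinate that the score ignores, and spend the unused budget there. Put $\rho=r/\sigma$ and $\tau=\Phi^{-1}(1-\alpha)$. Given $W$, the variable $G=\langle\delta,E_{n+1}\rangle/(r\sigma)$ is standard normal, and shifting the noise by $\delta$ multiplies its density by $L=e^{\rho G-\rho^2/2}$. Let $J=\sI[S_{n+1}\ge q]$, $J^\star=\sI[G\le\tau]$ and $\lambda=e^{\rho\tau-\rho^2/2}$. Then $(J-J^\star)(L-\lambda)\ge0$, and $\E J\ge1-\alpha=\E J^\star$ by \eqref{eq:clean}. Therefore
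\[
\Pr[\tilde S_{n+1}\ge q]=\E[JL]\ \ge\ \E[J^\star L]+\lambda\,\E[J-J^\star]\ \ge\ \E[J^\star L]=\Phi(\tau-\rho).\qedhere
\]
\end{proof}

\subsection{Extension to Bounded Risks}

The risk control guarantee of \citep{rcp1} needs no separate argument. Let $\gL(x,y;\theta)$ be a bounded loss, rescaled to $[0,1]$. Let $\hat\theta$ be computed from the noisy calibration set so that $\E[\gL(X_{n+1}+E_{n+1},Y_{n+1};\hat\theta)]\le\alpha$, for example by conformal risk control \citep{crc}. The proof of Proposition~\ref{prop:main} uses only that $f$ is a binary function determined by $W$ with $\E\beta\ge1-\alpha$. Add an independent $U\sim\mathrm{Uniform}[0,1]$ to $W$ and take $f(z)=\sI[\gL(z,Y_{n+1};\hat\theta)\le U]$. Then $1-\E\beta$ and $1-\E\tilde\beta$ are the clean and perturbed risks, so
\[
\E[\gL(\tilde X_{n+1}+E_{n+1},Y_{n+1};\hat\theta)]\ \le\ 1-\lowerval[1-\alpha,\gB].
\]

\section{Conclusion}

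The robust coverage of RCP1 follows by taking the expectation of the Neyman--Pearson inequality at the nominal level. This replaces the duality argument, the convexity and monotonicity lemma, and Jensen's inequality, with no loss of generality. The algorithm and the bound are those of \citep{rcp1}, and so are the limitations: coverage is marginal, and the test-time noise must be hidden from the adversary.

\begin{thebibliography}{99}

\bibitem[Angelopoulos et~al.(2022)]{crc}
A.~N. Angelopoulos, S.~Bates, A.~Fisch, L.~Lei, and T.~Schuster.
Conformal risk control. arXiv:2208.02814, 2022.

\bibitem[Cho and Awan(2026)]{cho}
Y.~H. Cho and J.~Awan.
Beyond data splitting: Full-data conformal prediction by differential privacy. arXiv:2603.07522, 2026.

\bibitem[Cohen et~al.(2019)]{cohen}
J.~Cohen, E.~Rosenfeld, and J.~Z. Kolter.
Certified adversarial robustness via randomized smoothing. In \emph{ICML}, 2019.

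\bibitem[Dong et~al.(2019)]{gdp}
J.~Dong, A.~Roth, and W.~J. Su.
Gaussian differential privacy. arXiv:1905.02383, 2019.

\bibitem[Dvijotham et~al.(2020)]{dvijotham}
K.~Dvijotham et~al.
A framework for robustness certification of smoothed classifiers using $f$-divergences. In \emph{ICLR}, 2020.

\bibitem[Gendler et~al.(2022)]{gendler}
A.~Gendler, T.-W. Weng, L.~Daniel, and Y.~Romano.
Adversarially robust conformal prediction. In \emph{ICLR}, 2022.

\bibitem[Kumar et~al.(2022a)]{policy}
A.~Kumar, A.~Levine, and S.~Feizi.
Policy smoothing for provably robust reinforcement learning. In \emph{ICLR}, 2022.

\bibitem[Kumar et~al.(2022b)]{shift}
A.~Kumar, A.~Levine, T.~Goldstein, and S.~Feizi.
Certifying model accuracy under distribution shifts. arXiv:2201.12440, 2022.

\bibitem[Lecuyer et~al.(2019)]{lecuyer}
M.~Lecuyer, V.~Atlidakis, R.~Geambasu, D.~Hsu, and S.~Jana.
Certified robustness to adversarial examples with differential privacy. In \emph{IEEE Symposium on Security and Privacy}, 2019.

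\bibitem[Lee et~al.(2019)]{lee}
G.-H. Lee, Y.~Yuan, S.~Chang, and T.~Jaakkola.
Tight certificates of adversarial robustness for randomly smoothed classifiers. In \emph{NeurIPS}, 2019.

\bibitem[Lehmann and Romano(2005)]{lehmann}
E.~L. Lehmann and J.~P. Romano.
\emph{Testing Statistical Hypotheses}. Springer, third edition, 2005.

\bibitem[Neyman and Pearson(1933)]{np}
J.~Neyman and E.~S. Pearson.
On the problem of the most efficient tests of statistical hypotheses. \emph{Phil. Trans. R. Soc. A}, 231:289--337, 1933.

\bibitem[Pinot et~al.(2019)]{pinot}
R.~Pinot, L.~Meunier, A.~Araujo, H.~Kashima, F.~Yger, C.~Gouy-Pailler, and J.~Atif.
Theoretical evidence for adversarial robustness through randomization. arXiv:1902.01148, 2019.

\bibitem[Vovk et~al.(2005)]{vovk}
V.~Vovk, A.~Gammerman, and G.~Shafer.
\emph{Algorithmic Learning in a Random World}. Springer, 2005.

\bibitem[Wu et~al.(2026)]{wu}
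J.~Wu, C.~Zhang, Z.~Cai, J.~Kong, B.~Jiang, L.~Kong, and L.~Kong.
Differentially private conformal prediction. arXiv:2604.14621, 2026.

\bibitem[Zargarbashi and Bojchevski(2025)]{bincp}
S.~H. Zargarbashi and A.~Bojchevski.
Robust conformal prediction with a single binary certificate. In \emph{ICLR}, 2025.

\bibitem[Zargarbashi et~al.(2025)]{rcp1}
S.~H. Zargarbashi, M.~S. Akhondzadeh, and A.~Bojchevski.
One sample is enough to make conformal prediction robust. In \emph{NeurIPS}, 2025. arXiv:2506.16553.

\bibitem[Zargarbashi et~al.(2026)]{proxc}
S.~H. Zargarbashi, M.~S. Akhondzadeh, and A.~Bojchevski.
Should we pay this much for robustness? Efficient proxy certificates with marginal guarantees. arXiv:2611.08035, 2026.

\bibitem[Zhang et~al.(2020)]{zhang}
D.~Zhang, M.~Ye, C.~Gong, Z.~Zhu, and Q.~Liu.
Black-box certification with randomized smoothing: A functional optimization based framework. In \emph{NeurIPS}, 2020.

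\end{thebibliography}

\appendix

\section{Related Work}\label{sec:related}

\citet{rcp1} introduced RCP1, the theorem proved here, and the instance-wise coverages $\beta$ and $\tilde\beta$. Their convexity lemma minimizes a Lagrangian pointwise for every multiplier and then imports strong duality from \citet{zhang}. Our $\lambda$ is the optimal multiplier at level $1-\alpha$, obtained directly as a quantile. They also sketch a second proof of convexity from the likelihood-ratio regions of \citet{lee}. In later work \citep{proxc} they restate the guarantee for binary risks and add a variant with many calibration samples.

Inequality \eqref{eq:line} is the textbook proof of the Neyman--Pearson lemma \citep{np,lehmann}, which \citet{cohen} brought to randomized smoothing. The lemma discards the term $\lambda(P_th-(1-\alpha))$ for each $h$ separately, whereas we keep it until after averaging. Affine bounds between clean and perturbed probabilities appear as differential privacy in \citet{lecuyer} and as hockey-stick divergences in \citet{dvijotham}. In the language of \citet{gdp}, $\alpha\mapsto\lowerval[1-\alpha,\gB]$ is a trade-off function. Their Proposition~2.2 gives its convexity and monotonicity, and their primal--dual view identifies its supporting lines with $(\varepsilon,\delta)$ guarantees. \citet{policy} prove a Neyman--Pearson lemma for Gaussian noise against adaptive, multi-step adversaries. The bound in Proposition~\ref{prop:gauss} corresponds to its one-step case.

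\citet{pinot} and \citet{shift} average pointwise divergence bounds to certify the accuracy of noise-injected models. For CP with private training, \citet{wu} average an $(\varepsilon,\delta)$ inequality to compare coverage probabilities. In that setting \citet{cho} treat miscoverage as a hypothesis test and obtain coverage $f(\alpha)$ under $f$-differential privacy. Our remark on fixed perturbations takes the same viewpoint. None of the results in this appendix is used as a step in our proofs.

\end{document}
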